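\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Simpler Proof of Uniqueness for Simultaneous Parameter and Function Discovery in Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a differential equation contains both an unknown constant and an unknown function, one can compensate for the other. Manor and Kohandel gave a condition that rules this out, and proved it by solving for the unknowns one after another. We give a three-sentence proof that solves for none of them: if the constant were ambiguous, the known coefficient of the unknown function would depend only on that function's argument. The argument reverses to give a necessary and sufficient condition. The same equation yields their theorem on unknown growth terms and both of their approximate uniqueness theorems, one of which needs a corrected hypothesis.
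\end{abstract}

\section{Introduction}

Physics-Informed Neural Networks (PINNs) estimate the constants of a differential equation by penalizing its residual during training \citep{raissi}. Universal Differential Equations \citep{rackauckas} and Universal PINNs \citep{podina23} also learn missing functional terms. The fitted terms can be interpreted only if no other choice explains the same data.

\citet{mk}, cited below as MK, studied this question for systems in which one component has the form $\beta g(y)+C(x)u(y)+d(x)$, with $\beta$ and $u$ unknown. Their main result, Theorem 3.1, says that two states with the same $y$, different values of $C$, and $g(y)\neq0$ suffice to separate $\beta$ from $u$.

This work makes three contributions. First, we prove that theorem, under its original hypotheses, from a single homogeneous equation. Second, we read the proof backwards to find exactly when $\beta$ is identifiable. Third, we use the same equation for the other three theorems of MK, reducing each proof in their appendix to one estimate and repairing the statements where necessary.

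Section \ref{background} reviews earlier work and fixes the problem. Section \ref{theory} contains the theorems, numbered to match their counterparts in MK. Section \ref{application} checks the hypothesis on two model systems, and Section \ref{discussion} compares the proofs.

\section{Background and Related Work}\label{background}

The closest earlier work is MK, whose proof is the only previous one we know for this theorem. It subtracts two observations to obtain one value of $u$, substitutes that value to obtain $\beta$, and substitutes again to obtain the rest of $u$. MK credit the format of their statements to Darabi et al.\ (2025), who treat a different functional form.

Comparing two candidates that give the same output is the standard starting point in structural identifiability. \citet{loman} apply it to unknown functions. Their Proposition 3.1 shows how a function absorbs a parametric term, and their Proposition 4.1 proves uniqueness for a specific model by separating terms, given unlimited noiseless data. In statistics, the form considered here is a partially linear varying coefficient model \citep{ahmad}. There it is a familiar principle that a parameter is identified when the nonparametric part cannot reproduce its regressor; see also \citet{robinson}. Our proof is a pointwise use of that principle. Bounding the error through the set of all Lipschitz functions consistent with the data comes from set membership identification \citep{milanese}. No result from these works is used in our proofs.

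\subsection{Chemotherapy Example}

The motivating model, from \citet{podina24}, describes a tumor of size $N$ under a measured drug concentration $c$:
\begin{equation}\label{chemo}
\dot N=\beta N(1-N)-c\,u(N).
\end{equation}
If the concentration were a nonvanishing function of the tumor size, both terms on the right would be functions of $N$, and any error in $\beta$ could be hidden in $u$. We will see that this is the only way for $\beta$ to be ambiguous when $0<N<1$.

\subsection{The Uniqueness Problem}

Let $x\in\mathbb R^n$ obey a differential equation whose $q$th component is
\begin{equation}\label{model}
(\dot x)_q=\beta g(y)+C(x)u(y)+d(x),\qquad y=H_1(x)\in\mathbb R^k.
\end{equation}
The maps $g,C,d,H_1$ are given, while $\beta\in\mathbb R$ and $u:\mathbb R^k\to\mathbb R$ are sought. The other components play no role, and no regularity is assumed unless stated.

Let $S\subseteq\mathbb R^n$ be the set of states at which $(\dot x)_q$ is observed. It may be the whole space, a trajectory, or a finite sample. A \emph{fit} is a pair $(\beta,u)$ satisfying \eqref{model} on $S$, so the true pair is a fit. A quantity is \emph{identifiable} if all fits give it the same value.

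\section{Establishing Uniqueness}\label{theory}

\subsection{Known Temporal Scaling}

We begin with the main theorem. MK write its last condition as $C(y)\neq0$. Since $C$ is a function of $x$, we state the condition as their proof uses it.

\begin{theorem}[Manor and Kohandel]\label{thm1}
Suppose that $x_1,x_2\in S$ satisfy
\[
H_1(x_1)=H_1(x_2)=Y,\qquad C(x_1)\neq C(x_2),\qquad g(Y)\neq0.
\]
Then $\beta$ is identifiable, and so is $u(H_1(x))$ for every $x\in S$ with $C(x)\neq0$.
\end{theorem}

\begin{proof}
If $(\beta,u)$ and $(\beta-b,\,u+v)$ are both fits, then
\begin{equation}\label{key}
C(x)\,v(y)=b\,g(y)\qquad\text{for all }x\in S.
\end{equation}
If $b\neq0$, the right side is nonzero at $Y$, so $v(Y)\neq0$ and $C(x_1)=b\,g(Y)/v(Y)=C(x_2)$, a contradiction. Hence $b=0$, and \eqref{key} gives $v(y)=0$ whenever $C(x)\neq0$.
\end{proof}

Equation \eqref{key} is also sufficient for $(\beta-b,\,u+v)$ to be a fit when $(\beta,u)$ is one, which gives a converse.

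\begin{corollary}\label{cor1}
For any data set $S$, the constant $\beta$ is identifiable if and only if
\begin{enumerate}
\item[(a)] $S$ contains two states as in Theorem \ref{thm1}, or
\item[(b)] $S$ contains a state with $C(x)=0$ and $g(y)\neq0$.
\end{enumerate}
In either case, $u(y)$ is identifiable exactly when some $x\in S$ has $H_1(x)=y$ and $C(x)\neq0$.
\end{corollary}

\begin{proof}
Case (a) is the theorem, and in case (b) equation \eqref{key} gives $b=0$ at once. If both fail, there is a nowhere vanishing $\varphi:\mathbb R^k\to\mathbb R$ such that $C(x)=\varphi(y)$ for all $x\in S$ with $g(y)\neq0$. Then $v=bg/\varphi$ satisfies \eqref{key} for every $b$. Finally, once $b=0$, the only constraint on $v$ is $C(x)v(y)=0$ on $S$.
\end{proof}

For finite $S$, case (a) is Corollary 3.2 of MK, with the necessary proviso $C(x)\neq0$ restored. Case (b) is the drug-free phase used by \citet{podina24}. For unrestricted $u$, these two known designs are therefore the only ones.

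\subsection{Unknown Growth Terms}

Now let the growth term be unknown as well:
\begin{equation}\label{model2}
(\dot x)_q=g(y)+C(x)u(y)+d(x).
\end{equation}
A fit is now a pair of functions. For two fits $(g,u)$ and $(g-a,\,u+v)$, equation \eqref{key} takes the form
\begin{equation}\label{key2}
C(x)\,v(y)=a(y)\qquad\text{for all }x\in S.
\end{equation}

\begin{theorem}[Manor and Kohandel]\label{thm2}
In model \eqref{model2}, suppose that $x_1,x_2\in S$ satisfy $H_1(x_1)=H_1(x_2)=Y$ and $C(x_1)\neq C(x_2)$. Then $g(Y)$ and $u(Y)$ are identifiable.
\end{theorem}

\begin{proof}
If $v(Y)\neq0$, then $C(x_1)=a(Y)/v(Y)=C(x_2)$. So $v(Y)=0$, and \eqref{key2} gives $a(Y)=0$.
\end{proof}

\begin{corollary}\label{cor2}
For any data set $S$, the pair $(g(Y),u(Y))$ is identifiable if and only if $C$ takes at least two values on $S\cap H_1^{-1}(Y)$.
\end{corollary}

\begin{proof}
Sufficiency is the theorem. If $C$ equals a constant $c$ on that set, then adding $1$ to $u(Y)$ and subtracting $c$ from $g(Y)$ gives another fit.
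\end{proof}

\subsection{Approximately Matching States}

A finite sample $S=\{x_1,\dots,x_m\}$ usually contains only nearly equal values of $y$. The next two theorems cover this case and are proved in the Appendix. We write $y_p=H_1(x_p)$, $C_p=C(x_p)$, $g_p=g(y_p)$, and likewise for other functions of $y$. Fix indices $i,j$ with $\|y_i-y_j\|\le D$.

\begin{theorem}\label{thm3}
In model \eqref{model}, suppose that $\Delta:=C_ig_j-C_jg_i\neq0$. Over all fits with $u$ $L$-Lipschitz, the values of $\beta$ lie in an interval of radius
\[
\rho=\frac{|C_iC_j|\,LD}{|\Delta|}.
\]
For every $y\in\mathbb R^k$ and every $p$ with $C_p\neq0$, the values of $u(y)$ lie in an interval of radius $|g_p/C_p|\,\rho+L\|y-y_p\|$.
\end{theorem}

\begin{remark}\label{rem1}
Theorem 3.5 of MK assumes $C_i\neq C_j$ and $g_i\neq0$ instead of $\Delta\neq0$, and their radius has $(g_i-1)(C_i-C_j)$ in place of $\Delta$. The two hypotheses agree when $g_i=g_j$, but in general theirs does not bound $\beta$. Consider
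\[
\dot N=\beta N+C\,u(N),\qquad \dot C=C,\qquad N(t)=C(t)=e^t,
\]
with $y=N$ and $g(N)=N$. Any two distinct sample times satisfy their hypotheses, with $D$ as small as we like. Yet every $\beta\in\mathbb R$ fits, with the constant function $u=1-\beta$.

The correction loses no case in which $\beta$ is bounded. Assume their hypotheses, and suppose that $C_ig_p=C_pg_i$ for every $p$. Taking $p=j$ shows that $C_i\neq0$. The constant $v=bg_i/C_i$ then satisfies \eqref{key} for every $b$ and does not change the Lipschitz constant of $u$. So if the data bound $\beta$ at all, Theorem \ref{thm3} applies to some pair $(i,p)$, with $D=\|y_i-y_p\|$.
\end{remark}

\begin{theorem}\label{thm4}
In model \eqref{model2}, suppose that $C_i\neq C_j$. Over all fits with $g$ $L_1$-Lipschitz and $u$ $L_2$-Lipschitz, the values of $u(y_i)$ and $g(y_i)$ lie in intervals of radii $\sigma$ and $|C_i|\,\sigma$, respectively, where
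\[
\sigma=\frac{(L_1+|C_j|L_2)\,D}{|C_i-C_j|}.
\]
\end{theorem}

\begin{remark}
This proves Theorem 3.7 of MK, with their radii when $C_j\ge0$. Their formula has $|L_1+C_jL_2|$ in place of $L_1+|C_j|L_2$, which can fail when $C_j<0$. Take $d=0$, $L_1=L_2=1$, and two observations with zero derivative at $(y_i,C_i)=(0,0)$ and $(y_j,C_j)=(D,-1)$. Their radius is $0$, but $(g,u)=\pm(y,\,2D-y)$ are both fits and give $u(0)=\pm2D=\pm\sigma$.
\end{remark}

\section{Application to Model Systems}\label{application}

The examples of MK have the form $\dot N=\beta g(N)+C\,u(N)$, with $N$ a single coordinate. Suppose that a continuously differentiable trajectory is observed on a time interval where $g(N)\neq0$. Then Theorem \ref{thm1} applies as soon as $N$ rises and then falls, or falls and then rises.

By symmetry, consider $t_1<t_2<t_3$ with $N(t_2)>M:=\max\{N(t_1),N(t_3)\}$. Let $t_0$ be the last time in $[t_1,t_2]$ at which $N=M$. The mean value theorem gives $s\in(t_0,t_2)$ with $\dot N(s)>0$, and $N(s)>M$. Let $s'$ be the last time in $[s,t_3]$ with $N(s')=N(s)$. Then $s'<t_3$ and $N<N(s)$ on $(s',t_3]$, so $\dot N(s')\le0$. The states at $s$ and $s'$ have the same $N$ and different derivatives, and therefore different values of $C$.

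\subsection{Case 1: Chemotherapy}

In \eqref{chemo} we have $g(N)=N(1-N)$ and $C=-c$. If the tumor grows and then shrinks within $0<N<1$, then $\beta$ is identifiable. So is the drug action at every size observed with the drug present.

\subsection{Case 2: Lotka--Volterra System}

For prey $N$ and predators $P$, write $\dot N=\alpha N-P\,u(N)$ and $\dot P=-\gamma P+N\,w(P)$. Over one period of a nonconstant positive Lotka--Volterra orbit, each population changes and returns to its initial value. The criterion applies to each equation, so $\alpha$ and $\gamma$ are identifiable, as are $u$ and $w$ on the observed ranges.

\section{Discussion}\label{discussion}

The original proof of Theorem \ref{thm1} is already elementary, so the saving there is necessarily modest. That proof derives three successive formulas, for $u(Y)$, $\beta$ and $u(y)$, and carries the derivatives and $d$ through each. Here the derivatives and $d$ cancel in the first line, and no system is solved. What remains is the observation that an ambiguous $\beta$ makes $C$ a function of $y$ wherever $g\neq0$. This also explains the hypothesis and supplies the converse.

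The saving is larger for the approximate theorems. MK minimize over a box, fix signs, derive upper and lower bounds separately, and substitute the resulting interval back into the model. Equations \eqref{key} and \eqref{key2} replace these steps with one estimate per theorem. Explicit estimators are not needed for any of the proofs, and we record them in the Appendix.

\section{Conclusions and Future Directions}

One homogeneous equation proves the main theorem of MK, characterizes identifiability of $\beta$, and gives the three companion theorems, with the corrections noted above. As in MK, the states and derivatives are assumed to be exact. Extending the bounds to derivatives estimated by a trained network is a natural next step.

\appendix
\section{Proofs of Theorems \ref{thm3} and \ref{thm4}}

A set of real numbers with diameter at most $2R$ lies in an interval of radius $R$, so it suffices to compare two fits.

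\begin{proof}[Proof of Theorem \ref{thm3}]
The difference $v$ is $2L$-Lipschitz. By \eqref{key},
\[
|b\,\Delta|=|C_iC_j(v_j-v_i)|\le2|C_iC_j|\,LD.
\]
Thus $|b|\le2\rho$. Since $v_p=bg_p/C_p$, we also have $|v(y)|\le2|g_p/C_p|\,\rho+2L\|y-y_p\|$.
\end{proof}

\begin{remark}
The centers can be given explicitly. With $r_p=(\dot x_p)_q-d(x_p)$, every fit satisfies
\[
C_ir_j-C_jr_i=\beta\Delta+C_iC_j(u_j-u_i).
\]
Hence $\bar\beta=(C_ir_j-C_jr_i)/\Delta$ is within $\rho$ of $\beta$, and $(r_p-\bar\beta g_p)/C_p$ is within $|g_p/C_p|\,\rho$ of $u_p$. When $y_i=y_j$ these formulas are exact, with no Lipschitz assumption.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm4}]
The differences $a$ and $v$ are $2L_1$- and $2L_2$-Lipschitz. By \eqref{key2},
\[
|(C_i-C_j)\,v_i|=|(a_i-a_j)+C_j(v_j-v_i)|\le2(L_1+|C_j|L_2)\,D.
\]
Thus $|v_i|\le2\sigma$ and $|a_i|=|C_iv_i|\le2|C_i|\,\sigma$.
\end{proof}

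\begin{remark}
In this case every fit satisfies
\[
r_i-r_j=(C_i-C_j)u_i+(g_i-g_j)+C_j(u_i-u_j).
\]
Hence $\bar u_i=(r_i-r_j)/(C_i-C_j)$ is within $\sigma$ of $u_i$, and $r_i-C_i\bar u_i$ is within $|C_i|\,\sigma$ of $g_i$.
\end{remark}

\end{document}
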